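# Minimax Regret for Stochastic Shortest Path Games: The Price of the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Stochastic Shortest Path (SSP) games, where an agent tries to reach a goal cheaply against an opponent whose actions she does not see. She plays $K$ episodes of an unknown game with $S$ states and $A$ actions. Her benchmark is the best worst-case cost among policies with expected cost at most $B_\star$ and expected time at most $T_\star$. Tabular MDPs can be learned with regret that does not depend on the horizon. We show that games cannot, and we determine the dependence. For large $K$, the minimax regret is

$$\widetilde\Theta\Big(B_\star S\sqrt{AK\,\min\{\log T_\star,\ A\log\log T_\star\}}\Big),$$

where the hidden factors are polylogarithmic in $S$, $A$ and $K$ only. In particular, no algorithm has sublinear regret uniformly in the horizon, even in games of constant size. The upper bound comes from a reduction to sequential tests at single states. The algorithm is not computationally efficient.

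## 1 Introduction

In the stochastic shortest path problem, an episode lasts until the agent reaches a goal state, and she pays the costs incurred on the way. Regret minimization in this model was introduced by Tarbouriech et al. (2020), and Rosenberg et al. (2020) obtained regret $\widetilde O(B_\star S\sqrt{AK})$. Cohen, Efroni, Mansour and Rosenberg (2021) showed that the minimax rate is $\widetilde\Theta(B_\star\sqrt{SAK})$ for $B_\star\ge1$. Their leading term depends only logarithmically on the time $T_\star$ that the optimal policy needs. They concluded that the difficulty of learning is measured by the optimal cost, and not by the horizon.

Whether the horizon matters at all is a basic question in reinforcement learning (Jiang and Agarwal, 2018). For tabular MDPs with normalized total reward the answer is no: even the logarithm can be removed (Li et al., 2021; Zhang et al., 2022), while keeping the optimal leading term (Zhou et al., 2026).

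We answer this question for the two-player version of SSP (Patek and Bertsekas, 1999). Here costs and transitions also depend on the hidden action of an opponent, and the agent wants to pay no more than she could guarantee if she knew the game. We show that the minimax regret is of order $B_\star S\sqrt{AK\Psi}$, where

$$\Psi=\min\{\log T_\star,\ A\log\log T_\star\}.$$

The regret therefore grows like $\sqrt{\log T_\star}$ until the horizon is exponential in $A$. At that point the rate has risen from $S\sqrt{AK}$ to $SA\sqrt K$. It then keeps growing like $\sqrt{\log\log T_\star}$, and for any fixed $K$ it eventually becomes linear in $K$.

The reason is that an opponent can stall some actions longer than others. Which action of a randomized policy finally takes effect then depends on the orders of magnitude of its probabilities. A policy with time $T_\star$ can use about $\log T_\star$ orders of magnitude, and the opponent can make the agent pay separately for each piece of information about them.

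For the upper bound, we keep a set of candidate value functions and assign each candidate to a state at which it can be tested. Two ingredients make the rate tight. The first is a way to maintain the assignment so that each rejection restarts only $O(\log S)$ tests on average. The second is a rounding lemma showing that a value function can be described with about $\log\log T_\star$ bits per state without violating any Bellman inequality.

### 1.1 Additional related work

**The horizon in SSP.** Tarbouriech et al. (2021) made the lower-order terms logarithmic in $T_\star$ as well. Chen et al. (2023) proved hardness results for SSP when no bound on the time is available. Our lower bound holds when $T_\star$ is known. Li and Yang (2023) gave horizon-free sample complexity bounds for games in which the learner chooses the actions of both players.

**Learning against an opponent.** For finite-horizon games with hidden opponent actions, Tian et al. (2021) obtained regret of order $K^{2/3}$ against the minimax value. Appel and Kosoy (2025) obtained $\sqrt K$ regret for turn-based games by letting hypotheses bet against the learner. Both bounds are polynomial in the horizon. Liu et al. (2026) obtained $\sqrt K$ regret with simultaneous moves. The $\sqrt K$ rate is thus already known in finite-horizon games.

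**Small probabilities.** Good strategies in stochastic games may need extremely small probabilities (Everett, 1957; Hansen et al., 2009). Frederiksen and Miltersen (2013) represented such strategies in floating point, and Lemma 5.1 applies that idea to value functions too. Our lower bound builds on the lower bound for sleeping bandits (Kleinberg et al., 2010) and on the hardness of learning thresholds online (Littlestone, 1988).

**Algorithmic tools.** Dividing candidates by the coordinate where they deviate most from a query point is the idea behind the fixed-point algorithm of Chen et al. (2024). We compute the division by an ascending auction (Demange et al., 1986), and maintain it with graded thresholds as in list labeling (Itai et al., 1981). Our first test is a form of the log-barrier bandit algorithm (Foster et al., 2016). Our second uses matrix scaling (Sinkhorn, 1967).

## 2 Preliminaries and main results

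An SSP game has a set $\mathcal S$ of $S\ge2$ states, an initial state $s_{\rm init}\in\mathcal S$, and a goal $g\notin\mathcal S$. The agent has a set $\mathcal A$ of $A\ge2$ actions. The opponent has a finite set $\mathcal B(s)$ of actions at each state $s$. The players simultaneously choose $a$ and $b$, and a cost $C\in[0,1]$ and next state $s'$ are drawn from $P(\cdot\mid s,a,b)$. We write $\mathbb E_{s,a,b}$ for expectation under this distribution.

**Policies.** For a stationary randomized policy $\pi$, let $J^\pi(s)$ be the supremum over opponent strategies of the expected total cost from $s$. Let $T^\pi(s)$ be the supremum of the expected time to reach $g$. Both vanish at $g$. When they are finite, for all $s$ and $b\in\mathcal B(s)$,

$$\sum_a\pi(a|s)\,\mathbb E_{s,a,b}[C+J^\pi(s')]\le J^\pi(s),\qquad \sum_a\pi(a|s)\,\mathbb E_{s,a,b}[1+T^\pi(s')]\le T^\pi(s).\tag{1}$$

Conversely, nonnegative functions satisfying these inequalities bound $J^\pi$ and $T^\pi$ from above, by summing along a trajectory.

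**Learning formulation.** The agent is given $K$, $B_\star\ge1$ and $T_\star\ge\max\{B_\star,16\}$. Let $\Pi$ be the set of policies with $J^\pi\le B_\star$ and $T^\pi\le T_\star$ at every state. We assume that $\Pi$ is nonempty and set $J^\star=\inf_{\pi\in\Pi}J^\pi(s_{\rm init})$. If $\Pi$ contains an optimal policy, then $J^\star$ is the value of the game.

Each episode starts at $s_{\rm init}$ and ends at $g$. The agent sees states and costs, but neither $P$ nor the opponent's actions. The opponent knows the game, the algorithm and the history. The regret is

$$R_K=\sum_t C_t-KJ^\star,$$

where the sum is over all steps of the $K$ episodes. We set $R_K=\infty$ if an episode never ends. Logarithms are natural unless a base is shown.

### 2.1 Summary of results

Section 3 reduces the problem to tests at single states, Section 4 analyzes the reduction, and Section 5 constructs the tests. Together they give the following bound.

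**Theorem 2.1.** *Let $\delta\in(0,1]$ and $\iota=\log(SAK\Psi/\delta)$. There is an algorithm such that, in every game and against every opponent, with probability at least $1-\delta$,*

$$R_K=O\Big(B_\star S\sqrt{AK\Psi}\;\iota^{5/2}+B_\star S^2A\Psi\,\iota^5\Big).$$

*With $\delta=1/K$, the same bound holds for $\mathbb E[R_K]$.*

**Remark 1.** The bound does not depend on the number of opponent actions. If the benchmark is restricted to deterministic policies, then $\Psi$ can be replaced by $\log\log T_\star$ (see Section 5).

Appendix C proves the matching lower bound.

**Theorem 2.2.** *Let $S\ge16$, $A\ge64$, $T_\star\ge\max\{(16A)^8,\ 4B_\star+2S\}$ and $K\ge S^4A$. For every algorithm there are a game with $\Pi\ne\emptyset$ and an opponent such that*

$$\mathbb E[R_K]=\Omega\left(\frac{B_\star}{\sqrt{\log S}}\,\min\left\{S\sqrt{\frac{AK\Psi}{\log A}},\ \frac KS\right\}\right).$$

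The two theorems immediately give our main conclusion.

**Corollary 2.3.** *Under the conditions of Theorem 2.2:*

1. *If $K\ge S^4A\Psi$, the minimax expected regret is $B_\star S\sqrt{AK\Psi}$ up to factors polylogarithmic in $K$.*
2. *If $S=16$, $A=64$ and $\log\log T_\star\ge K$, the minimax expected regret is $\Omega(B_\star K)$.*

**Remark 2.** The growth in $T_\star$ is not caused by a growing game: the number of opponent actions in Theorem 2.2 can be bounded in terms of $S$ and $A$ alone. The lower bound also holds, with $B_\star=1$, for time-homogeneous games with horizon $H=\lceil KT_\star\rceil$ and total reward in $[0,1]$. This is the normalization under which MDPs are horizon-free. Both statements are proved in Appendix C.4.

## 3 A reduction from SSP games to single-state tests

Set $\epsilon=1/(12KT_\star)$ and $d=\lceil\log_2(S+1)\rceil$. The algorithm maintains a potential $U:\mathcal S\cup\{g\}\to[0,2B_\star]$ with $U(g)=0$. A step from $s$ to $s'$ has *residual*

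$$X=C+\epsilon+U(s')-U(s).$$

If the residuals have a small sum, then the cost per episode is not much more than $U(s_{\rm init})$. The charge $\epsilon$ ensures that episodes end.

We choose $U$ using a finite class $\mathcal H$ of hypotheses. Each $h\in\mathcal H$ specifies a function $V_h:\mathcal S\cup\{g\}\to[0,2B_\star]$ with $V_h(g)=0$. We say that $h$ *supports* $s$ if $s$ maximizes $U-V_h$ over $\mathcal S\cup\{g\}$. In that case every step from $s$ satisfies

$$X\le C+\epsilon+V_h(s')-V_h(s).\tag{2}$$

Persistently positive residuals at $s$ are therefore evidence against the hypotheses that support $s$.

A *test* at $s$ starts with a multiset of hypotheses. At each visit to $s$ it chooses the action and observes the residual. After any step it may raise an alarm, reject some of its hypotheses, and stop.

**Definition 1.** A class $\mathcal H$ and a test are *admissible* with threshold $\Lambda\ge1$ and error $\delta'$ if the following hold for every learning rate $0<\eta\le1/(32B_\star)$.

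1. Some hypothesis has $V_h\equiv0$. Some hypothesis $h^\star$, depending on the game, has $v^\star:=V_{h^\star}(s_{\rm init})\le J^\star+B_\star/K$.
2. At all times, the residuals observed by the test satisfy $\sum_t(X_t-2\eta X_t^2)\le\Lambda/\eta$.
3. An alarm rejects all but at most a $1/(d+2)$ fraction of the starting multiset.
4. Given the history at the start of the test, the probability that $h^\star$ supports $s$ at every step of the test and is rejected is at most $\delta'$.

We want every state to have many supporters. We make copies of the hypotheses, called *tokens*, and each token is held by a state (possibly $g$) that it supports. The following procedure gives every state in $\mathcal S$ at least $\ell$ tokens. It calls a state *rich* if that state holds more than $\ell$ tokens.

> **Repair($\ell$).** While some $s\in\mathcal S$ holds fewer than $\ell$ tokens, repeat the following until $s$ gains a token.
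>
> 1. Draw an arc $s'\to s''$ whenever a token held by $s''$ supports $s'$. Let $Q$ be the set of states reachable from $s$, including $s$.
> 2. If $Q$ contains a rich state, take a shortest path from $s$ to a rich state. For each arc $s'\to s''$ of the path, move one token that supports $s'$ from $s''$ to $s'$.
> 3. Otherwise, raise $U$ uniformly on $Q$ until a token held outside $Q$ supports a state in $Q$.

The reduction has the parameters

$$M=S(d+3)^2(1+\log|\mathcal H|),\qquad \delta'=\frac{\delta}{4KM},\qquad G=M\Lambda(1+\log K),$$

$$\eta=\frac1{B_\star}\min\left\{\frac1{32},\sqrt{\frac GK}\right\},\qquad \Gamma=\frac{3M\Lambda}{\eta}.$$

> **Algorithm 1: Reduction from SSP games to tests**
>
> Set $L\leftarrow0$. Repeat the following *phase* until $K$ episodes are complete.
>
> 1. Let $k_0$ be the episode containing the next step. Set $v\leftarrow L+\Gamma/k_0$ and $\mathcal C\leftarrow\{h\in\mathcal H:V_h(s_{\rm init})\le v\}$.
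> 2. While $\mathcal C\ne\emptyset$, run an *epoch*:
>    - Set $N\leftarrow|\mathcal C|$ and $\ell_j\leftarrow(j+2)N$ for $0\le j\le d$.
>    - Create $2^d(d+3)$ tokens for each $h\in\mathcal C$ and give them all to $g$. Set $U\equiv0$ and run Repair($\ell_d$). Start a test at every $s\in\mathcal S$ on the tokens it holds.
>    - For $i=1,\dots,2^d$:
>      - Play, letting the test at the current state choose the action, until an alarm occurs.
>      - Delete $N$ rejected tokens held by the alarmed state.
>      - If $i<2^d$, let $2^j$ be the largest power of two dividing $i$, and run Repair($\ell_j$). Start new tests at the alarmed state and at every state holding exactly $\ell_j$ tokens.
>    - Remove from $\mathcal C$ every hypothesis that had a token deleted.
> 3. Declare the phase *exhausted* and set $L\leftarrow v$.
>
> A phase that is about to play the first step of episode $2k_0$ is *abandoned*, and $L$ is left unchanged.

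**Theorem 3.1.** *With an admissible class and test, Algorithm 1 satisfies $R_K=O(B_\star\sqrt{GK}+B_\star G)$ with probability at least $1-\delta$. With $\delta=1/K$, the same bound holds in expectation.*

**Remark 3 (Computational complexity).** The classes we use have size exponential in $S$, and so does the running time. We do not know whether a polynomial-time algorithm attains the rate of Theorem 2.1.

## 4 Regret analysis

Theorem 3.1 follows from three lemmas, proved in Appendix A. Each test can contribute about $\Lambda/\eta$ to the regret, so we first count the tests. Restarting every test after each alarm would increase this count by a factor of nearly $S$. The thresholds $\ell_j$ prevent that.

**Lemma 4.1.** *Algorithm 1 is well defined and has the following properties.*

1. *At every step, $0\le U\le2B_\star$, $U(g)=0$ and $U(s_{\rm init})\le v$.*
2. *During a test at $s$, the value $U(s)$ is constant and $s$ receives no tokens.*
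3. *Each phase starts at most $M$ tests.*

The next lemma converts the guarantees of the tests into a bound on the cost. Let $u_k$ be the value of $U(s_{\rm init})$ at the first step of episode $k$.

**Lemma 4.2.** *Consider a finite initial part of the run in which $n$ tests are started, and let $\bar C=\sum_t(C_t+\epsilon)$ over its steps. Then*

$$(1-16\eta)\,\bar C\le\sum_k u_k+32\eta B_\star^2K+\frac{3n\Lambda}{\eta},$$

*where the sum is over the episodes started.*

This bound holds on every trajectory and does not involve the number of steps.

There may be many exhausted phases. However, each one shows that the earlier targets were below $v^\star$, and the resulting savings pay for its tests. Call a phase *faulty* if it is exhausted although $v\ge v^\star$.

**Lemma 4.3.** *At most $\log_2K$ phases are abandoned, and at most $2B_\star K/\Gamma$ phases are exhausted without being faulty. The number $F$ of faulty phases satisfies $\mathbb E[F]\le\delta$. If $F=0$, every initial part of the run with $E$ exhausted phases satisfies*

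$$\sum_k u_k\le Kv^\star-\Gamma E+2\Gamma(1+\log K).$$

*Proof of Theorem 3.1.* An initial part with $E$ exhausted phases has at most $E+\log_2K+1$ phases. By Lemma 4.1,

$$3n\Lambda/\eta\le\Gamma(E+\log_2K+1).$$

With probability at least $1-\delta$ we have $F=0$. In that case the terms $\Gamma E$ cancel when we combine Lemmas 4.2 and 4.3, leaving

$$(1-16\eta)\bar C\le Kv^\star+32\eta B_\star^2K+4\Gamma(1+\log K).$$

Since $(1-16\eta)^{-1}\le1+32\eta\le2$ and $v^\star\le2B_\star$,

$$\bar C\le KJ^\star+B_\star+128\eta B_\star^2K+24G/\eta.$$

Every step adds at least $\epsilon$ to $\bar C$, so the run is finite. Substituting $\eta$ proves the first claim.

For arbitrary $F$, use $u_k\le2B_\star$ and $\Gamma E\le2B_\star K+\Gamma F$ instead. This gives $\bar C=O(B_\star K+\Gamma(F+1+\log K))$. With $\delta=1/K$, the event $F\ge1$ thus adds $O(B_\star+\Gamma)$ to the expected regret. ∎

## 5 Two admissible tests

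Rounding values to a uniform grid would take $\log T_\star$ bits per state, because rounding errors accumulate over an episode. We instead sort the states by value and round the gaps between neighbors to a fixed relative precision. Lower gaps are stretched slightly more than higher ones. The resulting concavity absorbs the rounding errors, including those of the policy.

Let $\rho_{\min}=\epsilon/(4AB_\star)$ and $\zeta=\log(SAK\log T_\star)$.

**Lemma 5.1.** *There are sets $\mathcal V$ and $\mathcal R$, independent of the game, with the following properties. The set $\mathcal V$ consists of functions $\mathcal S\cup\{g\}\to[0,2B_\star]$ vanishing at $g$, and includes the zero function. The set $\mathcal R$ consists of functions $\mathcal S\times\mathcal A\to[\rho_{\min},1]$. Their sizes satisfy*

$$\log|\mathcal V|=O(S\zeta),\qquad\log|\mathcal R|=O(SA\zeta).$$

*For every game there are $V^\star\in\mathcal V$ and $\rho^\star\in\mathcal R$ such that $V^\star(s_{\rm init})\le J^\star+B_\star/K$ and*

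$$\sum_a\rho^\star(s,a)\,\mathbb E_{s,a,b}\big[C+\epsilon+V^\star(s')-V^\star(s)\big]\le0\qquad\text{for all } s,b.\tag{3}$$

The first test learns a policy from scratch each time it starts. The second stores the policy in the hypothesis.

> **Test I.** The class is $\mathcal H=\mathcal V$.
>
> 1. Initialize $z(a)=1$ for all $a$.
> 2. At each visit, draw $a$ with probability proportional to $1/z(a)$, observe $X$, and multiply $z(a)$ by $1+\eta X$.
> 3. When some $z(a)$ is at least $Z:=A/(\rho_{\min}\delta')$, raise an alarm and reject every token.

> **Test II.** The class is $\mathcal H=\mathcal V\times\mathcal R$, and we write $h=(V_h,\rho_h)$.
>
> 1. Give each token weight $w(h)=1$. Let $W$ be the total weight and $W_0$ its initial value.
> 2. At each visit, choose a positive distribution $x$ on $\mathcal A$ such that
> $$\sum_h w(h)\,r_h(a)=\frac WA\ \text{ for all }a,\qquad\text{where } r_h(a)=\frac{\rho_h(s,a)/x(a)}{\sum_{a'}\rho_h(s,a')/x(a')}.\tag{4}$$
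> 3. Draw $a\sim x$, observe $X$, and divide every $w(h)$ by $1+\eta\,r_h(a)X$.
> 4. When $W\le W_0\delta'/(d+2)$, raise an alarm and reject the tokens with $w(h)\le\delta'$.

**Theorem 5.2.** *Test I is admissible with $\Lambda=A\log(2Z)$. Test II is well defined and admissible with $\Lambda=A\log(2(d+2)/\delta')$.*

Lemma 5.1 and Theorem 5.2 are proved in Appendix B.

*Proof of Theorem 2.1.* Suppose that $\Psi=\log T_\star$. Then $\log\log T_\star=O(\log A)$, so $\zeta=O(\iota)$. Test I has $\log|\mathcal H|=O(S\iota)$ and $\Lambda=O(A\Psi\iota)$.

Otherwise $\Psi=A\log\log T_\star$. Test II then has $\log|\mathcal H|=O(S\Psi\iota)$ and $\Lambda=O(A\iota)$.

In both cases $G=O(S^2A\Psi\iota^5)$, and Theorem 3.1 applies. ∎

For a deterministic policy, the proof of Lemma 5.1 gives weights equal to $1$ on one action per state and $\rho_{\min}$ elsewhere. There are $A^S$ such functions. Running Test II with only these proves Remark 1.

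## References

- A. Appel and V. Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- L. Chen, A. Tirinzoni, M. Pirotta and A. Lazaric. Reaching goals is hard: Settling the sample complexity of the stochastic shortest path. *ALT*, 2023.
- X. Chen, Y. Li and M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. *STOC*, 2024.
- A. Cohen, Y. Efroni, Y. Mansour and A. Rosenberg. Minimax regret for stochastic shortest path. *NeurIPS*, 2021.
- G. Demange, D. Gale and M. Sotomayor. Multi-item auctions. *J. Political Economy*, 1986.
- H. Everett. Recursive games. *Contributions to the Theory of Games III*, 1957.
- D. Foster, Z. Li, T. Lykouris, K. Sridharan and É. Tardos. Learning in games: Robustness of fast convergence. *NeurIPS*, 2016.
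- S. Frederiksen and P. Miltersen. Approximating the value of a concurrent reachability game in the polynomial time hierarchy. *ISAAC*, 2013.
- K. Hansen, M. Koucký and P. Miltersen. Winning concurrent reachability games requires doubly-exponential patience. *LICS*, 2009.
- A. Itai, A. Konheim and M. Rodeh. A sparse table implementation of priority queues. *ICALP*, 1981.
- N. Jiang and A. Agarwal. Open problem: The dependence of sample complexity lower bounds on planning horizon. *COLT*, 2018.
- R. Kleinberg, A. Niculescu-Mizil and Y. Sharma. Regret bounds for sleeping experts and bandits. *Machine Learning*, 2010.
- S. Li and L. Yang. Horizon-free learning for Markov decision processes and games: Stochastically bounded rewards and improved bounds. *ICML*, 2023.
- Y. Li, R. Wang and L. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. *FOCS*, 2021.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
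- J. Liu, H. Luo, L. Ratliff and Z. Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.
- S. Patek and D. Bertsekas. Stochastic shortest path games. *SIAM J. Control Optim.*, 1999.
- A. Rosenberg, A. Cohen, Y. Mansour and H. Kaplan. Near-optimal regret bounds for stochastic shortest path. *ICML*, 2020.
- R. Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. *Amer. Math. Monthly*, 1967.
- J. Tarbouriech, E. Garcelon, M. Valko, M. Pirotta and A. Lazaric. No-regret exploration in goal-oriented reinforcement learning. *ICML*, 2020.
- J. Tarbouriech, R. Zhou, S. Du, M. Pirotta, M. Valko and A. Lazaric. Stochastic shortest path: Minimax, parameter-free and towards horizon-free regret. *NeurIPS*, 2021.
- Y. Tian, Y. Wang, T. Yu and S. Sra. Online learning in unknown Markov games. *ICML*, 2021.
- Z. Zhang, X. Ji and S. Du. Horizon-free reinforcement learning in polynomial time: The power of stationary policies. *COLT*, 2022.
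- R. Zhou, Z. Zhang, M. Fazel and S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.

## Appendix A. Proofs for Section 4

### A.1 Proof of Lemma 4.1

**Repair.** At the start of an epoch every token supports $g$, since $U\equiv0$ and $V_h\ge0$. Call the number of tokens held by a state its *load*. A move along a path adds one to the load of $s$, subtracts one from the load of a rich state, and preserves all other loads. Loads in $\mathcal S$ therefore never exceed $\ell_d$.

An epoch starts with $2^d\ell_d+2^dN$ tokens, and at most $(2^d-1)N$ are deleted before any repair. Since $S\le2^d-1$, the goal holds at least $\ell_d+N$ tokens during every repair. It is thus always rich, and $U(g)$ is never raised.

A raise on $Q$ stops after a finite amount, because $g\notin Q$ holds tokens. It preserves the support of every token for its holder. It also preserves the arcs inside $Q$ and creates an arc leaving $Q$. Hence $Q$ grows until it contains a rich state. Each move reduces the total shortfall below $\ell$ by one, so Repair terminates.

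Within an epoch, $U$ starts at zero and only increases. Any token $h$ held by $g$ satisfies $U\le V_h$. This proves property 1.

No state becomes rich during a repair. Only states that are not rich are raised or receive tokens. A state that is rich at the end has therefore kept its potential and received no tokens. Every other state ends with load exactly $\ell_j$ and starts a new test. This proves property 2.

At an alarm, the state holds at least $\ell_0=2N$ tokens. All of them belong to the starting multiset of its test, which had size at most $(d+2)N$. At most $N$ of them are not rejected, so $N$ rejected tokens can be deleted.

**Counting tests.** Consider alarm $i<2^d$, and let $2^j$ be the largest power of two dividing $i$. Define

$$\Phi=\sum_{s\in\mathcal S}\big(\ell_{j+1}-\mathrm{load}(s)\big)_+ .$$

The repair after alarm $i-2^j$ had threshold at least $\ell_{j+1}$, so it left $\Phi=0$. (If $i=2^j$, use the initial repair.) Since then there have been $2^j$ deletions, each increasing $\Phi$ by at most $N$.

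The repairs since then, including the current one, have thresholds at most $\ell_j$. Each of their moves decreases one term of $\Phi$ by one and increases at most one term by one. Thus $\Phi\le2^jN$ after the current repair. Each state with load $\ell_j$ contributes $N$ to $\Phi$, so there are at most $2^j$ such states.

Each $j<d$ occurs for $2^{d-1-j}$ values of $i$. Since $2^{d-1}\le S$, an epoch starts at most

$$S+2^d+d\,2^{d-1}\le S(d+3)$$

tests. A complete epoch deletes $2^dN$ tokens, so it removes at least $N/(d+3)$ hypotheses. A phase therefore has at most $1+(d+3)\log|\mathcal H|$ epochs. This proves property 3. ∎

### A.2 Proof of Lemma 4.2

Let step $t$ go from $s_t$ to $s_t'$ under the potential $U_t$. Write $D_t=U_t(s'_t)-U_t(s_t)$ and $\Sigma=\sum_tX_t^2$.

Divide the steps into maximal segments that lie in one episode and have a common potential. Every change of potential starts a test, so at most $n$ segments begin in the middle of an episode. Telescoping in each segment gives $-\sum_tD_t\le\sum_ku_k+2B_\star n$. Adding the guarantees of the tests yields

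$$\bar C=\sum_tX_t-\sum_tD_t\le\frac{n\Lambda}\eta+2\eta\Sigma+\sum_ku_k+2B_\star n.\tag{5}$$

It remains to bound $\Sigma$. Let $f_t=2B_\star-U_t$, which takes values in $[0,2B_\star]$. We have $f_t(s_t')=f_t(s_t)-D_t$ and $D_t\le X_t$, so

$$D_t^2\le f_t(s_t')^2-f_t(s_t)^2+2f_t(s_t)X_t.$$

The first two terms telescope within segments. The coefficient $f_t(s_t)$ is nonnegative and constant within each test, by Lemma 4.1. We can therefore apply the guarantee of each test to the last term, obtaining

$$\sum_tD_t^2\le4B_\star^2(K+n)+4B_\star\Big(\frac{n\Lambda}\eta+2\eta\Sigma\Big).$$

Since $C_t+\epsilon\le2$, we have $X_t^2\le4(C_t+\epsilon)+2D_t^2$. Summing and using $16B_\star\eta\le1/2$ gives

$$\Sigma\le8\bar C+16B_\star^2(K+n)+16B_\star n\Lambda/\eta.$$

As $32B_\star\eta\le1$, it follows that

$$2\eta\Sigma\le16\eta\bar C+32\eta B_\star^2K+B_\star n+n\Lambda/\eta.$$

Substitute this into (5) and use $3B_\star\le\Lambda/\eta$. ∎

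### A.3 Proof of Lemma 4.3

The index $k_0$ never decreases, and it doubles after an abandoned phase. There are thus at most $\log_2K$ abandoned phases.

An exhausted phase that is not faulty raises $L$ by at least $\Gamma/K$, to a value below $v^\star\le2B_\star$. There are at most $2B_\star K/\Gamma\le K$ such phases. Including the last phase, at most $2K$ phases are not faulty.

A faulty phase deletes a token of $h^\star$. By Lemma 4.1, that token was held by the alarmed state throughout the test that rejected it. By admissibility and a union bound over tests, each phase is faulty with conditional probability at most $M\delta'=\delta/(4K)$.

Let $F_m$ count the faulty phases among the first $m$. Then

$$\mathbb E[F_m]\le\frac{\delta}{4K}\big(2K+\mathbb E[F_m]\big),$$

so $\mathbb E[F_m]\le\delta$. Letting $m\to\infty$ gives $\mathbb E[F]\le\delta$.

Now suppose that $F=0$, so that $L\le v^\star$ throughout. Let $L_k$ be the value of $L$ during the first step of episode $k$. The phase containing that step has $k<2k_0$, and hence $u_k\le L_k+2\Gamma/k$.

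An exhausted phase with index $k_0$ increases $L$ by $\Gamma/k_0$. This increase comes after $L_1,\dots,L_{k_0}$ are recorded, so it contributes at least $\Gamma$ to $\sum_k(v^\star-L_k)$. Therefore $\sum_kL_k\le Kv^\star-\Gamma E$. The bound $\sum_{k\le K}1/k\le1+\log K$ completes the proof. ∎

## Appendix B. Proofs for Section 5

### B.1 Proof of Lemma 5.1

**The sets.** Let $\alpha=e^{1/(10SK)}$. An *allowed gap* is zero or an integer power of $\alpha$ in $[\epsilon/S,2B_\star]$. An *allowed weight* is $\rho_{\min}$ or an integer power of $\alpha$ in $[\rho_{\min},1]$. Since $B_\star\le T_\star$, there are $O(SK\log(SAKT_\star))$ of each.

Let $\mathcal V$ consist of the functions into $[0,2B_\star]$ that vanish at $g$ and whose consecutive sorted values differ by allowed gaps. Such a function is determined by an ordering of $\mathcal S$ and $S$ gaps. Let $\mathcal R$ consist of all tables of allowed weights. The size bounds follow.

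**Rounding.** Choose $\pi\in\Pi$ with $J^\pi(s_{\rm init})\le J^\star+B_\star/(4K)$, and set $f=J^\pi+3\epsilon T^\pi$. By (1),

$$\sum_a\pi(a|s)\,\mathbb E_{s,a,b}[C+3\epsilon+f(s')-f(s)]\le0.\tag{6}$$

Order the states as $s_0=g,s_1,\dots,s_S$ by nondecreasing $f$, and let $\gamma_i=f(s_i)-f(s_{i-1})$. For $1\le i\le S$, choose

$$\lambda_i\in[\alpha^{2(S-i)+1},\ \alpha^{2(S-i)+2}]$$

so that $\lambda_i\gamma_i$ is zero or an integer power of $\alpha$. Set $\lambda_{S+1}=1$. Then $\lambda_i\ge\alpha\lambda_{i+1}$ for all $i\le S$.

Define $V'(s_i)=\sum_{j\le i}\lambda_j\gamma_j$. We have

$$V'\le e^{1/(5K)}f\le\Big(1+\frac1{4K}\Big)\Big(J^\pi+\frac1{4K}\Big)\le J^\pi+\frac{3B_\star}{4K}.$$

Let $\rho'(s,a)$ be $\pi(a|s)$ rounded up to a power of $\alpha$, with zeros left unchanged. Then $\pi\le\rho'\le\min\{\alpha\pi,1\}$.

Fix $s=s_i$ and $b$. Write $f(s')-f(s)=\Delta_+-\Delta_-$ in terms of its positive and negative parts. Since the $\lambda_j$ decrease,

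$$V'(s')-V'(s)\le\lambda_{i+1}\Delta_+-\lambda_i\Delta_-.$$

Abbreviating $\mathbb E_{s,a,b}$ to $\mathbb E$, we obtain

$$\begin{aligned}
\sum_a\rho'(s,a)\,\mathbb E[C+3\epsilon+V'(s')-V'(s)]
&\le\alpha\lambda_{i+1}\sum_a\pi(a|s)\,\mathbb E[C+3\epsilon+\Delta_+]-\lambda_i\sum_a\pi(a|s)\,\mathbb E[\Delta_-]\\
&\le\lambda_i\sum_a\pi(a|s)\,\mathbb E[C+3\epsilon+\Delta_+-\Delta_-]\ \le\ 0,
\end{aligned}$$

where the last step is (6).

**Truncation.** Obtain $V^\star$ from $V'$ by replacing every gap below $\epsilon/S$ with zero. Then $V^\star\le V'$, so $V^\star\in\mathcal V$ and $V^\star(s_{\rm init})\le J^\star+B_\star/K$. The difference between any two values changes by at most $\epsilon$. Since $\sum_a\rho'(s,a)\ge1$,

$$\sum_a\rho'(s,a)\,\mathbb E[C+\epsilon+V^\star(s')-V^\star(s)]\le-\epsilon.$$

Finally, let $\rho^\star=\max\{\rho',\rho_{\min}\}$. The expression in brackets is at most $4B_\star$, so this change adds at most $4AB_\star\rho_{\min}=\epsilon$. This proves (3). ∎

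### B.2 Proof of Theorem 5.2

We use Ville's inequality: a nonnegative supermartingale started at $y_0$ ever reaches $y$ with probability at most $y_0/y$.

Take $h^\star=V^\star$ for Test I and $h^\star=(V^\star,\rho^\star)$ for Test II. Property 1 of Definition 1 follows from Lemma 5.1. Note that $|\eta X|\le1/8$. By (2) and (3), whenever $h^\star$ supports $s$,

$$\sum_a\rho^\star(s,a)\,\mathbb E_{s,a,b}[X]\le0\qquad\text{for every }b.\tag{7}$$

To prove property 4, we stop each process just before the first step of the test at which $h^\star$ fails to support $s$. We condition on the history and on the opponent's current action. The moves are simultaneous, so this does not change the distribution of the agent's action.

**Test I.** Every $z(a)$ stays below $2Z$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,

$$\sum_t(\eta X_t-\eta^2X_t^2)\le\sum_a\log z(a)\le A\log(2Z).$$

This gives property 2, and property 3 is immediate.

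For property 4, consider the process $\sum_a\rho^\star(s,a)z(a)$. Its expected increment is

$$\frac{\eta}{\sum_{a'}1/z(a')}\sum_a\rho^\star(s,a)\,\mathbb E_{s,a,b}[X],$$

which is nonpositive by (7). The process is at most $A$ initially and at least $\rho_{\min}Z=A/\delta'$ at an alarm. Ville's inequality gives property 4.

**Test II.** To see that (4) has a solution, consider

$$\phi(y)=\sum_h\frac{w(h)}W\log\sum_a\rho_h(s,a)e^{y_a}-\frac1A\sum_ay_a,\qquad y\in\mathbb R^{\mathcal A}.$$

Adding a constant to all coordinates does not change $\phi$. On the subspace $\sum_ay_a=0$ we have $\phi(y)\ge\log\rho_{\min}+\max_ay_a$, which tends to infinity with $\|y\|$. Thus $\phi$ has a global minimizer. Its gradient vanishes there, and this is exactly (4) with $x(a)\propto e^{-y_a}$.

Use $1/(1+y)\le1-y+2y^2$ for $|y|\le1/2$, together with $r_h(a)^2\le r_h(a)$ and (4). One step multiplies $W$ by at most

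$$1-\frac\eta A(X-2\eta X^2)\le\exp\Big(-\frac\eta A(X-2\eta X^2)\Big).$$

A step reduces $W$ by a factor of at most two, so $W\ge W_0\delta'/(2(d+2))$ throughout the test. These two facts give property 2.

At an alarm, at most $W/\delta'\le W_0/(d+2)$ tokens have weight above $\delta'$. This is property 3.

Finally, $x(a)r_{h^\star}(a)$ is proportional to $\rho^\star(s,a)$. By (7), $1/w(h^\star)$ is a nonnegative supermartingale started at one. All tokens of $h^\star$ in the test have the same weight, and rejection requires $1/w(h^\star)\ge1/\delta'$. Ville's inequality gives property 4. ∎

## Appendix C. Lower bound

We construct a random game and opponent, and bound the regret averaged over this choice. The construction multiplies three sources of difficulty. A single leaf of a tree presents $D$ bandit problems in sequence. The agent must search among $m$ such leaves. The search is then repeated $n$ times, reusing almost all of the states.

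### C.1 A single leaf

Set

$$\xi=\frac1{16A},\quad Y=\left\lfloor\frac{\log T_\star}{4\log(16A)}\right\rfloor,\quad q=\min\{Y-1,\lfloor A/2\rfloor\},\quad r=\left\lfloor\frac{\log Y}{\log(q+1)}\right\rfloor.$$

The assumptions give $Y\ge2$, $q,r\ge1$ and $(q+1)^r\le Y$. We claim that

$$qr=\Omega(\Psi/\log A).\tag{8}$$

If $q=Y-1$, then $qr\ge Y/2=\Omega(\log T_\star/\log A)$. Otherwise $Y>A/2$, so $\log T_\star\le8Y\log(32Y)$ and $\log Y=\Omega(\log\log T_\star)$. In this case $q=\lfloor A/2\rfloor$ and $r\ge\log Y/(2\log A)$, which also gives (8).

Draw $r$ independent, uniformly random lists, each of $q$ distinct actions. There are $qr$ *rounds* $(k,i)$, with $k\le r$ and $i\le q$, taken in lexicographic order. In round $(k,i)$, the $i$-th action of list $k$ is *good*. The first $i-1$ actions of that list are *asleep*, and all other actions are *awake*.

Let $\sigma_k(a)=i-1$ if $a$ is the $i$-th action of list $k$, and $\sigma_k(a)=q$ if $a$ is not in that list. Define $y_0=0$ and

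$$y_k(a)=\sum_{k'\le k}\sigma_{k'}(a)(q+1)^{r-k'}\in[0,Y).$$

In round $(k,i)$, an awake action $a$ *exits* the leaf with probability $\xi^{Y-y_{k-1}(a)}$. A sleeping action never exits. If there is no exit, the agent stays at the leaf. An exit is good if it uses the good action, and bad otherwise.

The exit probabilities depend only on the good actions of earlier rounds. Given those, the current good action is uniform among at least $A/2$ awake actions. Nevertheless, one fixed distribution does well in every round.

**Lemma C.1.** *Let $\pi(a)\propto\xi^{y_r(a)}$. Then $\pi(a)\ge\xi^Y/A$ for all $a$. In every round, an exit under $\pi$ is bad with conditional probability at most $1/16$.*

*Proof.* The first claim follows from $0\le y_r<Y$. In round $(k,i)$, the probability of exiting through an awake action $a$ is proportional to $\xi^{y_r(a)-y_{k-1}(a)}$. This exponent is an integer. It is less than $i(q+1)^{r-k}$ for the good action, and at least $i(q+1)^{r-k}$ for every other awake action. Bad exits therefore have at most $A\xi=1/16$ times the probability of the good exit. ∎

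### C.2 The game

Let $m$ be the largest power of two not exceeding $S/4$, and set

$$n=\left\lfloor\frac{S}{2\log_2S}\right\rfloor,\quad D=\min\left\{qr,\left\lfloor\frac K{S^4A}\right\rfloor\right\},\quad\kappa=\left\lfloor\frac{4K}{nmD}\right\rfloor,\quad\Delta=\frac1{80}\sqrt{\frac A\kappa}.$$

Then $\kappa\ge S^2A$, so $n\Delta\le1/4$. For $1\le j\le n+1$, let $p_j=1/4+(j-1)\Delta\in[1/4,1/2]$.

There are $n$ consecutive *blocks* of $mD\kappa/4$ episodes each. Together they contain between $K/2$ and $K$ episodes. Any remaining episodes continue under the rules of block $n$.

**States.** There are an initial state, a trap, and a state for each position in a complete binary tree with $m$ leaves. For each block $j$, draw a *special* leaf position independently and uniformly. After block $j$, the states on the path from the root to that leaf are *retired*. If $j<n$, unused states take their positions.

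This requires $2m+1+(n-1)(1+\log_2m)\le S$ states. Any state that is never used leads directly to $g$ at no cost.

**Rules in block $j$.**

- At $s_{\rm init}$, each step has a Bernoulli cost of mean $1/2-p_j$. The agent moves to the current root with probability $1/B_\star$ and otherwise stays.
- At an internal tree state, action 1 leads to the current left child and every other action to the current right child. The cost is zero.
- At a leaf, all steps cost zero. A good exit leads to the trap with probability $p_j$, and a bad exit does so with probability $p_{j+1}$. Otherwise the exit leads to $g$.
- At the trap, each step costs one. The agent moves to $g$ with probability $1/B_\star$ and otherwise stays.

Each leaf draws independent lists for each block. It presents the first $D$ rounds of Section C.1, advancing to the next round after $\kappa$ episodes have passed through it. From its $(D\kappa+1)$-st episode in the block onward, every action exits immediately. These later exits are good at the special leaf and bad at all other leaves.

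The set $\mathcal B(s)$ consists of all rules prescribed for $s$ in the blocks in which $s$ is in use. The opponent follows the schedule above.

**Lemma C.2.** *For every outcome of the random choices, $\Pi\ne\emptyset$ and $J^\star\le B_\star(1/2+\Delta/16)$.*

*Proof.* Define a policy $\pi$ as follows. At an internal state retired after block $j$, move toward the special leaf of that block. At the leaf retired after block $j$, use the distribution of Lemma C.1 for its lists in that block. Elsewhere, play uniformly.

We assign the following values and check the first inequality in (1):

| State | Value |
|---|---|
| Tree state retired after block $j$ | $B_\star(p_j+\Delta/16)$ |
| Any other tree state | $B_\star/2$ |
| Trap | $B_\star$ |
| $s_{\rm init}$ | $B_\star(1/2+\Delta/16)$ |

Consider the leaf retired after block $j$. Under a rule of an earlier block $j'$, an exit leads to the trap with probability at most $p_{j'+1}\le p_j$. Under a rule of block $j$, this probability is at most $p_j+\Delta/16$ by Lemma C.1. The inequality holds in both cases.

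An internal state retired after block $j$ moves to a position on that block's special path. In any block $j'\le j$, the state in that position is retired no later than after block $j$. Its assigned value is therefore no larger.

For the other tree states, the inequality holds because all tree values are at most $B_\star/2$ and all trap probabilities are at most $1/2$. It holds with equality at the trap. It also holds with equality at $s_{\rm init}$, because the root of block $j$ is retired after block $j$. Hence $J^\pi$ is bounded by the assigned values, which are at most $B_\star$.

Under every rule, $\pi$ exits a leaf with probability at least $\xi^{2Y}/A\ge1/(A\sqrt{T_\star})$ per step. Therefore

$$T^\pi\le2B_\star+\log_2m+A\sqrt{T_\star}\le T_\star.\qquad∎$$

### C.3 Proof of Theorem 2.2

We may assume that all episodes end almost surely, since otherwise the expected regret is infinite. Each episode then has exactly one exit. Let $N_{\rm bad}$ be the number of bad exits. The expected total cost is $KB_\star/2+B_\star\Delta\,\mathbb E[N_{\rm bad}]$. By Lemma C.2,

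$$\mathbb E[R_K]\ge B_\star\Delta\big(\mathbb E[N_{\rm bad}]-K/16\big).\tag{9}$$

Fix a block $j$. We bound its good exits in two parts.

**Exits during the rounds.** We use the change of measure of Auer et al. (2002). Fix a leaf and a round. Condition on all random choices in the construction except that leaf's good actions in this and later rounds of the block. The good action is then uniform among $A'\ge A/2$ awake actions.

Stop the interaction when this round or the block ends. Up to that time, the good action affects only the destinations of the round's exits, of which there are at most $\kappa$.

Let $\mathbb P_a$ be the law of the stopped history when $a$ is good, and $\mathbb P_0$ the law when every exit of the round is bad. Let $N_a$ count the round's exits through $a$. The chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\mathbb E_0[N_a]\,\frac{\Delta^2}{p_j(1-p_j)}\le6\Delta^2\,\mathbb E_0[N_a].$$

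By Pinsker's inequality, $\mathbb E_a[N_a]\le\mathbb E_0[N_a]+\kappa\Delta\sqrt{3\mathbb E_0[N_a]}$. Average over $a$, using $\sum_aN_a\le\kappa$ and Jensen's inequality. The expected number of good exits in the round is at most

$$\frac{2\kappa}A+\kappa\Delta\sqrt{\frac{6\kappa}A}\le\frac\kappa{32}+\frac{\sqrt6\,\kappa}{80}\le\frac\kappa{16}.$$

Summing over leaves and rounds gives at most $mD\kappa/16$, which is a quarter of the block.

**Exits after the rounds.** Any other good exit requires more than $D\kappa$ episodes at the special leaf. Couple the block with a version in which no leaf is special. The two versions agree until the $(D\kappa+1)$-st episode reaches the special leaf.

In the second version, at most $m/4$ leaves are reached in more than $D\kappa$ episodes, and the special leaf is uniform and independent of this set. Such exits therefore occur with probability at most $1/4$. In expectation they account for at most another quarter of the block.

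At least half of the exits in each block are thus bad in expectation, so $\mathbb E[N_{\rm bad}]\ge K/4$. By (9),

$$\mathbb E[R_K]\ge\frac{B_\star\Delta K}8\ge\frac{B_\star}{1280}\sqrt{nmDAK}.$$

We have $nm\ge S^2/(32\log_2S)$. By (8), $D=\Omega(\min\{\Psi/\log A,\ K/(S^4A)\})$. This gives the stated bound on average over the construction, and hence for some fixed game and opponent. ∎

### C.4 Proof of Remark 2

**Number of opponent actions.** All costs in the construction lie in $\{0,1\}$. A rule at a state is therefore a point in a product of $A$ simplices, each on $2(S+1)$ outcomes.

Fix the policy $\pi$ of Lemma C.2 and its functions $J^\pi$ and $T^\pi$. The rules at $s$ that satisfy both inequalities in (1) form a polytope. Its number of vertices is bounded in terms of $S$ and $A$. Replace $\mathcal B(s)$ by these vertices.

The policy $\pi$ keeps its guarantees, and the opponent can reproduce every original rule by randomizing. The opponent's actions are hidden, so the law of the agent's observations is unchanged. The lower bound follows as before.

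**Fixed horizon.** Take $B_\star=1$. Give reward $(1-C)/2$ at the initial step, reward $1/2$ for an exit to $g$, and no other reward. Make $g$ absorbing and cut episodes after $H=\lceil KT_\star\rceil$ steps. The total reward lies in $[0,1]$.

By Markov's inequality, $\pi$ fails to finish with probability at most $1/K$. This is at most $\Delta/32$, since $\Delta\ge1/(10\sqrt K)$ and $K\ge2^{22}$.

For the agent, an episode without an exit earns less in expectation than one with a bad exit. The upper bounds on good exits in Section C.3 are unchanged. The expected regret against the value of the game is therefore at least

$$\frac{K\Delta}2\Big(\frac14-\frac1{16}-\frac1{32}\Big),$$

which has the same order as before. ∎
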